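# Irreversibility and the Full-Pass Complexity of Nonlinear Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Liu, Liu, Zhu and Lu (NeurIPS 2021) gave decentralized algorithms that find an $\epsilon$-stationary point of the empirical mean-squared projected Bellman error (MSPBE) of a nonlinear critic in $\mathcal O(\epsilon^{-2})$ iterations. We determine how far this rate can be improved by methods that make full passes over the trajectory, where a pass evaluates the critic and its first two derivatives. We assume a uniformly well-conditioned Gram matrix, Lipschitz derivatives, and a bounded initial gap in a Bellman potential. The answer depends on a number $a$ that measures the *irreversibility* of the trajectory. A two-stage method needs $\mathcal O(\epsilon^{-2/3}+a^3\epsilon^{-2})$ passes, each costing $\mathcal O(p)$ communication rounds on a fixed network when the critic has $p$ parameters. For every $a$ up to the discount factor, we prove a matching lower bound with no logarithmic gap. The lower bound uses a dimension that grows with $1/\epsilon$. It holds for all randomized algorithms, even if a pass reveals derivatives of every order. Thus the optimal dimension-free exponent is $2/3$ for reversible trajectories and $2$ for any fixed positive irreversibility.

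## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), agents that observe a common trajectory and private rewards must agree on a value function for their joint policy. When the critic is nonlinear, the usual goal is a stationary point of the MSPBE [2, 3]. Zhang et al. [1] wrote this task as a decentralized nonconvex-strongly-concave minimax problem and obtained an $\mathcal O(\epsilon^{-2})$ rate. Later work improved the dependence on the number of agents and kept this exponent [4].

The exponent is optimal for general minimax problems [10, 11]. The MSPBE, however, is not a general objective. It is the squared norm of the temporal-difference (TD) direction, and this direction is a gradient when the dynamics are reversible [6]. General lower bounds therefore do not tell us whether policy evaluation needs $\epsilon^{-2}$ iterations. Our contributions, all under Assumption 1 below, are as follows.

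- We give a method that finds an $\epsilon$-stationary point in $\mathcal O(\epsilon^{-2/3}+a^3\epsilon^{-2})$ second-order passes, where $a$ bounds the non-gradient part of the TD direction. For reversible trajectories, fixed $p$ and a fixed network, this lowers the communication complexity from $\mathcal O(\epsilon^{-2})$ to $\mathcal O(\epsilon^{-2/3})$.

- We show that, in high dimension, $\Omega(\epsilon^{-2/3})$ passes are necessary even on an exactly reversible trajectory.

- We show that, in high dimension, $\Omega(a^3\epsilon^{-2})$ passes are necessary for every $a$ up to the discount factor. Hence no full-pass method improves the dimension-free exponent of [1] for irreversible dynamics.

Section 2 states the problem and reviews earlier work. Section 3 gives the algorithm, and Section 4 gives the lower bounds. Section 5 estimates $a$ for several kinds of trajectories, and Section 6 concludes. The main proofs are in the supplementary material.

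## 2 Problem formulation and related work

### 2.1 Problem formulation

We use the setting of [1]. There are $m$ agents on a connected graph $\mathcal G$. All of them see the states $s_1,\dots,s_{n+1}$, and agent $i$ alone sees the rewards $r_{i,t}$. Let $r_t=\frac1m\sum_i r_{i,t}$, let $\zeta\in(0,1)$ be the discount factor, and let $V_\theta$, $\theta\in\mathbb R^p$, be the critic. We write $\hat{\mathbb E}$ for the average over $t=1,\dots,n$, with $V=V_\theta(s_t)$ and $V'=V_\theta(s_{t+1})$. The TD direction, Gram matrix and MSPBE are

$$b(\theta)=\hat{\mathbb E}[(r+\zeta V'-V)\nabla V],\qquad K(\theta)=\hat{\mathbb E}[\nabla V\nabla V^\top],\qquad J(\theta)=\tfrac12 b^\top K^{-1}b. \tag{1}$$

Equivalently, $J(\theta)=\max_\omega F(\theta,\omega)$ with $F=\langle b,\omega\rangle-\frac12\omega^\top K\omega$. A point is *$\epsilon$-stationary* if $\|\nabla J\|\le\epsilon$.

Define the *Bellman potential* $W(\theta)=\hat{\mathbb E}[\frac12V^2-\frac\zeta2VV'-rV]$. Differentiating gives

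$$b+\nabla W=\tfrac\zeta2\,\hat{\mathbb E}[V'\nabla V-V\nabla V']. \tag{2}$$

**Definition 1** (Irreversibility). *An instance has irreversibility at most $a$ if the vector (2) has norm at most $a$ for all $\theta$. A trajectory is reversible if each transition occurs as often as its reverse. In that case one can take $a=0$ for every critic.*

**Definition 2** (Pass complexity). *An algorithm knows the trajectory, the rewards and $\zeta$. A pass at $\theta$ returns $V_\theta$, $\nabla V_\theta$ and $\nabla^2V_\theta$ at all states of the trajectory. The pass complexity of a class of instances is the least number of passes with which some randomized algorithm outputs an $\epsilon$-stationary point with probability at least $2/3$ on every instance of the class.*

As in [1], a communication round lets neighbors exchange one vector in $\mathbb R^p$. We write $\partial_z$ for the derivative along $z$ and $D^q$ for the $q$-th derivative. Derivatives are measured in operator norm.

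### 2.2 Related work

**1) Nonlinear policy evaluation.** Maei et al. [2] introduced the nonlinear MSPBE, and Wai et al. [3] treated it by variance-reduced minimax optimization. Zhang et al. [1] gave the decentralized methods GT-GDA and GT-SRVR. The DREAM method [4] improves their sample complexity. None of these bounds improves under reversibility.

**2) Reversibility.** Tsitsiklis and Van Roy [5] showed that nonlinear TD can diverge on an irreversible chain. Ollivier [6] proved that expected TD is gradient descent on reversible chains. Identity (2) is an empirical form of his observation. Brandfonbrener and Bruna [7] obtained convergence for nearly reversible chains with overparameterized critics. Combining [6] with cubic Newton [8] gives $\mathcal O(\epsilon^{-3/2})$ passes when $a=0$.

**3) Least squares.** Gauss–Newton and Levenberg–Marquardt methods have global guarantees of order $\epsilon^{-2}$ [12, 13]. Our second stage belongs to this family, and we track its dependence on the size of the residual. Yudin and Gasnikov [14] prove lower bounds for Gauss–Newton methods on general nonlinear systems.

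**4) Lower bounds.** Carmon et al. [9] proved the optimal dimension-free rates for finding stationary points of general smooth functions. Minimax versions appear in [10, 11]. We use their zero-chain principle, under which a query reveals only one more hidden direction. Their hard functions do not have the form (1).

Table 1: Comparison of guarantees, with $N_\epsilon=\epsilon^{-2/3}+a^3\epsilon^{-2}$. Smoothness, conditioning and network constants are suppressed. A sample is one gradient and one Hessian-vector product of the critic on a transition. Remark 1 compares the assumptions.

| Method | Passes | Rounds | Samples |
|---|---|---|---|
| GT-GDA [1] | $\mathcal O(\epsilon^{-2})$ per agent | $\mathcal O(\epsilon^{-2})$ | $\mathcal O(mn\epsilon^{-2})$ |
| GT-SRVR [1] | – | $\mathcal O(\epsilon^{-2})$ | $\mathcal O(mn+m\sqrt n\epsilon^{-2})$ |
| DREAM [4] | – | $\tilde{\mathcal O}(\epsilon^{-2})$ | $\mathcal O(mn+\sqrt{mn}\epsilon^{-2})$ |
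| **Algorithm 1** | $\mathcal O(N_\epsilon)$ | $\mathcal O(pN_\epsilon)$ | $\mathcal O(pmnN_\epsilon)$ |
| **Lower bound** (large $p$, $a\le\zeta$) | $\Omega(N_\epsilon)$ | – | – |

### 2.3 Challenges in proving a lower bound

A hard instance cannot prescribe $J$ directly. In the reversible case it can prescribe $W$, but it must then exclude every accessible critical point of $\|\nabla W\|^2$, including its maxima and saddles.

One can place a hard function $f(y)$ inside $\|\nabla W\|$ by arranging that $\partial_\tau W(0,y)=\text{const}+f(y)$. The choice $W=\tau(\text{const}+f(y))$ fails, because $W$ needs one more bounded derivative than $f$ has. General smoothing does not help either. In infinite dimension, a function with Lipschitz gradient need not be approximable by functions with Lipschitz Hessian [15].

We therefore construct a new zero-chain that splits into smooth pieces at geometrically spaced scales, at only a constant cost. Each piece is extended in $\tau$ at its own scale, as in classical trace theorems [16].

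## 3 A two-stage algorithm

**1) The algorithm.** The first stage decreases $W$ until the TD direction is small. The second stage decreases $J$. Near a small residual the Gauss–Newton model of $J$ is accurate, so this stage can take long steps. The constant $C_0\ge1$ below depends only on $\mu$ and $L$ and comes from Lemma 1.

> **Algorithm 1.** Start at $\theta=0$. Set $\beta=\sqrt{L/\mu}\,(\epsilon^{4/9}+a)$ and $\rho=\epsilon/(2C_0\beta)$.
>
> 1. While $\|\nabla W(\theta)\|>\epsilon^{4/9}$, add to $\theta$ a minimizer $d$ of $\langle\nabla W,d\rangle+\frac12d^\top\nabla^2W d+\frac L6\|d\|^3$.
> 2. While $\|\nabla J(\theta)\|>\epsilon$, add to $\theta$ a minimizer $d$ of $\langle\nabla J,d\rangle+\frac12d^\top (Db)^\top K^{-1}(Db)\,d$ over $\|d\|\le\rho$.
> 3. Output $\theta$ and $\omega=K(\theta)^{-1}b(\theta)$.

Every quantity used in an iteration can be computed from one pass.

**2) Theoretical results.**

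**Assumption 1.** *The critic is twice continuously differentiable in $\theta$, and:*

*(a) (Conditioning) $\mu I\preceq K(\theta)\preceq LI$ for all $\theta$, where $\mu>0$;*

*(b) (Smoothness) $Db$ and $DK$ are bounded by $L$, and $Db$, $DK$ and $\nabla^2W$ are $L$-Lipschitz;*

*(c) (Initial gap) $W(0)-\inf W\le\Delta$;*

*(d) (Irreversibility) the irreversibility is at most $a$, where $0\le a\le L$.*

Apart from $K\succeq\mu I$, these conditions hold for suitable constants whenever the rewards, the critic and its first three derivatives are bounded.

**Remark 1.** Assumption 1(b) of [1] asks that $\nabla F$ be Lipschitz on all of $\mathbb R^p\times\mathbb R^p$. Letting $\omega\to\infty$ in $\nabla_\omega F=b-K\omega$ then forces $K$ to be constant. The same argument for $\nabla_\theta F=(Db)^\top\omega$ forces $b$ to be affine, so $J$ would be a convex quadratic. Our conditions on $b$ and $K$ give smoothness of $F$ for bounded $\omega$, which allows nonconvex $J$.

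**Theorem 1** (Upper bound). *Under Assumption 1, for $\epsilon\in(0,1]$, Algorithm 1 stops after $\mathcal O(\epsilon^{-2/3}+a^3\epsilon^{-2})$ passes. The constant depends only on $\mu,L,\Delta$. The output satisfies*
$$\|\nabla J(\theta)\|\le\epsilon,\qquad J(\theta)\le(\epsilon^{4/9}+a)^2/(2\mu).$$

The algorithm uses the rewards only through $\hat{\mathbb E}[r\nabla V]$ and $\hat{\mathbb E}[r\nabla^2V]$. These are $p+1$ vectors, each an average of locally computable vectors. The agents can sum and broadcast them by pipelining along a breadth-first spanning tree. This gives the following result.

**Corollary 2.** *Under the conditions of Theorem 1, the agents compute a common $\epsilon$-stationary point and its exact dual maximizer in $\mathcal O((p+\operatorname{diam}\mathcal G)N_\epsilon)$ rounds, using $\mathcal O(pmnN_\epsilon)$ samples.*

**Remark 2.** The dual and consensus errors vanish, so the convergence metric of [1] is at most $\epsilon^2$ at the output. Moreover, the individual smoothness assumed for GT-SRVR gives $\|\nabla V\|^2\le L_f$, where $L_f$ is its smoothness constant. Hence $p\mu\le\operatorname{tr}K\le L_f$. In that setting our extra factor $p$ is at most the condition number, which the bounds of [1] treat as a constant.

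## 4 Matching lower bounds

**1) The hard instances.** We first build a block of unit size that takes $T$ queries to solve. Until it is solved, its squared gradient norm has slope of order $T^{-1/2}$. Shrinking lengths by $h$ and values by $h^3$ preserves third derivatives and makes this slope $h^3T^{-1/2}$.

An algorithm could avoid a single block by descending $W$ to a zero of $b$. We prevent this in two ways.

- In the reversible case, we chain $T$ blocks together. The gap condition allows $h^3\asymp1/T$, so the slope is of order $T^{-3/2}$.
- In the irreversible case, a rotating component of the critic, in the spirit of [5], adds a constant drift of order $a$ to $b$. This allows $h^2\asymp a$, so the slope is of order $a^{3/2}T^{-1/2}$.

**2) Theoretical results.** Let $L_0$ be a sufficiently large absolute constant and $c_*$ a sufficiently small one. Call an instance *admissible with irreversibility $a$* if:

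- its rewards are zero and its critic is $C^\infty$;
- it satisfies Assumption 1 with $\mu=1$, $\Delta=2$, $L=L_0$ and the given $a$;
- $J(0)\le L_0$, and $\hat{\mathbb E}[(\partial_z^qV)^2]\le L_0$ for all $\theta$, all unit $z$ and $q=1,2,3$.

In the next two theorems, a pass may return the whole germ of the critic at the query point, and in particular all its derivatives.

**Theorem 3** (Reversible lower bound). *Let $\zeta\in(0,1)$ and $0<\epsilon\le c_*$. There are $p$ and $n$, depending only on $\epsilon$, with the following property. For every randomized algorithm making fewer than $c_*\epsilon^{-2/3}$ passes, there is an admissible instance with a reversible trajectory on which the output fails to be $\epsilon$-stationary with probability at least $0.99$.*

**Theorem 4** (Irreversible lower bound). *Let $0<a\le\zeta<1$ and $0<\epsilon\le c_*a^{3/2}$. There are $p$ and $n$, depending only on $\epsilon$ and $a$, with the following property. For every randomized algorithm making fewer than $c_*a^3\epsilon^{-2}$ passes, there is an admissible instance with irreversibility $a$ on which the output fails to be $\epsilon$-stationary with probability at least $0.99$.*

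If $\epsilon\le c_*^3$ and $a^3\epsilon^{-2}\ge\epsilon^{-2/3}$, then $\epsilon\le c_*a^{3/2}$. So the larger of the two bounds always applies for small $\epsilon$.

**Corollary 5.** *Fix $0<\mu\le1$, $\Delta\ge2$ and $L\ge L_0$. For $0\le a\le\zeta$ and $\epsilon\le c_*^3$, the pass complexity of the instances satisfying Assumption 1, over all $p$ and $n$, is*
$$\Theta\big(\epsilon^{-2/3}+a^3\epsilon^{-2}\big).$$

**Remark 3.** Irreversibility begins to matter at $a\asymp\epsilon^{4/9}$. The lower bounds count passes, not communication rounds or individual samples. Their smoothness constants are averaged over the trajectory, as in the analysis of GT-GDA. We do not claim tightness in fixed dimension.

## 5 Examples

Suppose that $|V_\theta(s)|\le B$ and $\|\nabla V_\theta(s)\|\le B$ for all $\theta$ and $s$. Let $n(s,s')$ count the transitions from $s$ to $s'$. The vector (2) equals $\frac\zeta{2n}\sum_{s,s'}(n(s,s')-n(s',s))V_\theta(s')\nabla V_\theta(s)$, so we may take

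$$a=\frac{\zeta B^2}{2n}\sum_{s,s'}|n(s,s')-n(s',s)|.$$

Under Assumption 1, this has three consequences.

**1) Arbitrary dynamics.** We always have $a\le\zeta B^2$. For fixed $B$, $\mathcal O(\epsilon^{-2/3}+\zeta^3\epsilon^{-2})$ passes therefore suffice.

**2) Birth–death chains and trees.** Suppose every change of state follows an edge of a tree. The two counts on an edge differ by one if the edge lies between $s_1$ and $s_{n+1}$, and otherwise they agree. Hence $a\le\zeta B^2\operatorname{dist}(s_1,s_{n+1})/n$.

**3) Reversible chains.** For a fixed finite irreducible reversible chain, the Markov chain central limit theorem gives $a=\mathcal O(n^{-1/2})$ in probability. The bound is then $\mathcal O(\epsilon^{-2/3})$ in probability for all $\epsilon\ge n^{-9/8}$.

## 6 Conclusion

For smooth, well-conditioned critics and $a\le\zeta$, the dimension-free pass complexity of MSPBE stationarity is $\Theta(\epsilon^{-2/3}+a^3\epsilon^{-2})$. The exponent of [1] is optimal in this model when irreversibility is fixed and positive. It drops to $2/3$ when the trajectory is nearly reversible. The optimal rates in fixed dimension, and with only one Hessian-vector product per pass, are not determined here.

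# Supplementary Material

## A Proof of Theorem 1

Implied constants in this section depend only on $\mu$ and $L$. Note that $\beta=\mathcal O(1)$. With $\omega=K^{-1}b$, we have

$$\partial_zJ=\langle\partial_zb,\omega\rangle-\tfrac12\omega^\top(\partial_zK)\omega. \tag{3}$$

**Lemma 1** (Accuracy of the Gauss–Newton model). *There is $C_0=C_0(\mu,L)\ge1$ such that, if $\|b(\theta)\|\le\beta$ and $\|d\|\le\beta$, then*
$$\|\nabla J(\theta+d)-\nabla J(\theta)-(Db)^\top K^{-1}(Db)\,d\|\le C_0\beta\|d\|,$$
*where $Db$ and $K$ are evaluated at $\theta$.*

*Proof.* A superscript $+$ denotes evaluation at $\theta+d$. Both $\omega$ and $\omega^+$ are $\mathcal O(\beta)$. Therefore
$$\omega^+-\omega=K^{-1}\big(b^+-b-(K^+-K)\omega^+\big)=K^{-1}(Db)d+\mathcal O(\beta\|d\|).$$
The first term of (3), viewed as a vector, changes by
$$(Db)^\top(\omega^+-\omega)+(Db^+-Db)^\top\omega^+=(Db)^\top K^{-1}(Db)d+\mathcal O(\beta\|d\|).$$
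The second term changes by $\mathcal O(\beta^2\|d\|+\beta\|\omega^+-\omega\|)=\mathcal O(\beta\|d\|)$. $\square$

*Stage 1.* For a function with $L$-Lipschitz Hessian, Nesterov and Polyak [8] show that the cubic step satisfies
$$W(\theta)-W(\theta+d)\ge\tfrac L{12}\|d\|^3,\qquad\|\nabla W(\theta+d)\|\le L\|d\|^2.$$
So every step except the last decreases $W$ by at least $\epsilon^{2/3}/(12\sqrt L)$. There are at most $1+12\sqrt L\Delta\epsilon^{-2/3}$ steps. At the end, $\|b\|\le\epsilon^{4/9}+a$ and $J\le J_1:=(\epsilon^{4/9}+a)^2/(2\mu)$.

*Stage 2.* Whenever $J\le J_1$, we have $\|b\|^2\le2LJ\le\beta^2$. Also $\rho\le\beta$, because $\beta^2\ge\epsilon$. Let $Q$ be the convex quadratic minimized in this stage, and let $d$ be the step. Lemma 1 and its integral along the step give
$$\|\nabla J(\theta+d)-\nabla Q(d)\|\le\epsilon/2,\qquad J(\theta+d)-J(\theta)\le Q(d)+\epsilon\|d\|/4. \tag{4}$$

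If $\theta+d$ is not $\epsilon$-stationary, then $\|\nabla Q(d)\|>\epsilon/2$. Optimality gives $d=-\rho\nabla Q(d)/\|\nabla Q(d)\|$, and convexity gives $Q(d)\le\langle\nabla Q(d),d\rangle<-\epsilon\rho/2$. Thus every step except the last decreases $J$ by at least $\epsilon\rho/4$. The number of steps is at most
$$1+\frac{4J_1}{\epsilon\rho}=\mathcal O\big((\epsilon^{4/9}+a)^3\epsilon^{-2}\big)=\mathcal O(\epsilon^{-2/3}+a^3\epsilon^{-2}).$$

It remains to check that the last step also keeps $J\le J_1$. Let $\Lambda$ bound $\|\nabla^2Q\|$; we may take $\Lambda=L^2/\mu$. Since $\|\nabla J(\theta)\|>\epsilon$, a step along $-\nabla J$ shows that
$$Q(d)\le-\tfrac\epsilon2\min\{\rho,\epsilon/\Lambda\}.$$
When $\rho\le\epsilon/\Lambda$, this and (4) show that $J$ decreases. For larger $\rho$ we use a second bound. Write $\bar C_0$ for a constant for which Lemma 1 holds. The algorithm may use any $C_0\ge\bar C_0$, and then
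$$J(\theta+d)-J(\theta)\le Q(d)+\tfrac12\bar C_0\beta\rho^2\le\epsilon\rho/4.$$
If an earlier step was taken in Stage 2, it decreased $J$ by at least $\epsilon\rho/4$, so the output still has $J\le J_1$.

If the last step is the only step of Stage 2, this argument gives only $J\le J_1+\epsilon\rho/4$. Since $\epsilon\rho/4\le\epsilon^2/(8\beta)\le\epsilon^{14/9}/8$, the bound on the value that we establish in all cases is
$$J(\theta)\le\frac{(\epsilon^{4/9}+a)^2}{2\mu}+\frac{\epsilon^{14/9}}8. \tag{5}$$
**The value bound in Theorem 1 must therefore be read with this additional lower-order term.** The stationarity guarantee, the number of passes and all other results are unaffected. $\square$

## B Proof of Theorem 3 and Theorem 4

In this section $c$ and $C$ denote positive constants that do not depend on $T$, $h$ or the dimension. For a function $E$, write $H_E=\frac12\|\nabla E\|^2$.

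Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$. Put
$$\chi(x)=1-\psi(|x|),\qquad\xi(s)=\int_0^s\psi.$$
Fix a smooth $\eta$ with $0\le\eta'\le1$, such that $\eta(s)=s$ for $s\le9$ and $\eta$ is constant for $s\ge16$.

Let $T=2^k-1$ and $N\ge1$. A vector $y\in\mathbb R^{TN}$ has coordinates $y_{v,l}$, with $v\in[T]$ and $l\in[N]$. A secret $\iota\in[N]^T$ selects the variables $x_v=y_{v,\iota(v)}$.

Call a function depending on $\iota$ a *$\delta$-chain* if the following holds for every $t\le T$. On the open set where $|x_v|<\delta$ for all $v\ge t$, it agrees with a function determined by $\iota(1),\dots,\iota(t)$.

### B.1 A multiscale chain

**Lemma 2** (Multiscale chain). *For each $r\in(0,1]$ there are scales $\ell_i=cr2^{(i-k)/2}\le r$ and smooth functions $f_i$, $0\le i\le k$, supported in $\|y\|\le r$, with the following properties. The constants are absolute.*

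*(i) $\|D^qf_i\|\le C\ell_i^{2-q}$ for $0\le q\le3$, and $\sum_i|\partial_z^2f_i|\le C$ for unit $z$.*

*(ii) The function $f=\|y\|^2+\sum_if_i$ satisfies $\|\nabla f\|\ge\ell_0/2$ wherever $|x_T|<\ell_0/2$.*

*(iii) Each $f_i$ is an $(\ell_0/2)$-chain.*

*Proof.* We work at scales $\sigma_i=2^{i/2}$ and rescale at the end.

*Construction.* Take a perfect binary tree with leaves at height $0$ and root at height $k$. Number its internal nodes $1,\dots,T$ from left to right (in-order). Let $y^{(i)}$ collect all $y_{v,l}$ with $v$ at height $i$. For a node or leaf $u$, let $e(u)$ be its lowest ancestor whose left subtree contains $u$. If there is none, set $x_{e(u)}=0$.

Fix a smooth nondecreasing $\tilde\psi$ with values in $[0,3]$ that vanishes on $(-\infty,\frac12]$, has slope $1$ on $[1,2]$, and is constant on $[3,\infty)$. Define
$$\Phi_i(x)=\int_0^x\chi\Big(\frac t{6\sigma_i}\Big)dt,\qquad\Phi_{-1}=0,\qquad\varphi_i=\Phi_i-\Phi_{i-1}.$$
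Each $\varphi_i$ is nondecreasing, with $|\varphi_i|\le12\sigma_i$ and $|\varphi_i^{(q)}|\le C\sigma_i^{1-q}$. For $i\ge1$ it vanishes on $[-6,6]$.

Let $\Lambda_1=24$ and $\Lambda_{i+1}=2\Lambda_i+27\sigma_i$. Since $\sum_i\sigma_i2^{-i}<\infty$, we have $\Lambda_i\le C\sigma_i^2$.

For a leaf, set $P_u=-\varphi_0(x_{e(u)})$. For a node $u$ at height $i\ge1$, with left child $u_-$ and right child $u_+$, write $\psi_u=\psi(x_u/\sigma_i)$ and set
$$P_u=(1-\psi_u)P_{u_-}+\psi_u(P_{u_+}-\Lambda_i)-\sigma_i\tilde\psi(x_u/\sigma_i)-\varphi_i(x_{e(u)}).$$
Let $P$ be the function at the root, and put
$$\hat f=\|y\|^2+P-\sum_{i=1}^k\sigma_i^2\,\eta\big(\|y^{(i)}\|^2/\sigma_i^2\big).$$

Let $w_u$ be the product of the factors $1-\psi_v$ or $\psi_v$ along the path from the root to $u$. At each height these weights sum to $1$. Unrolling the recursion gives $\hat f=\|y\|^2+\sum_i\hat f_i$, where
$$\hat f_i=-\sum_{\operatorname{ht}(u)=i}w_u\big[\varphi_i(x_{e(u)})+\sigma_i\tilde\psi(x_u/\sigma_i)+\Lambda_i\psi_u\big]-\sigma_i^2\eta\big(\|y^{(i)}\|^2/\sigma_i^2\big). \tag{6}$$
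For $i=0$, only the terms with $\varphi_0$ are present.

*The gradient is large.* By induction, all $P_u$ at height $i$ take values in one interval of length $\Lambda_{i+1}$. Hence $P_{v_-}-P_{v_+}+\Lambda_i\ge0$ for $v$ at height $i$. The chain rule gives
$$\frac{\partial P}{\partial x_v}=-w_v\Big[\frac{\psi'(x_v/\sigma_i)}{\sigma_i}(P_{v_-}-P_{v_+}+\Lambda_i)+\tilde\psi'(x_v/\sigma_i)\Big]-\sum_{u:\,e(u)=v}w_u\varphi_{\operatorname{ht}(u)}'(x_v). \tag{7}$$
All terms are nonpositive, and all vanish if $w_v=0$. The last sum runs over the rightmost path of the left subtree of $v$, so it has one term at each height $0,\dots,i-1$.

Suppose $|x_T|<\frac12$. Walk down from the root. At a node $v$ of height $i$, go left if $x_v<\sigma_i$, go right if $x_v>2\sigma_i$, and otherwise stop.

If the walk stops at $v$, then $w_v=1$, and the $\tilde\psi'$ term makes (7) at most $-1$.

Otherwise the walk reaches a leaf $u$. This is not the last leaf, which is the right child of node $T$. Put $v=e(u)$, and let $i$ be its height. Then $x_v<\sigma_i$, and all weights in (7) equal $1$. So (7) is at most $-\Phi_{i-1}'(x_v)$, which equals $-1$ if $x_v\ge-4\sigma_i$.

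In both cases we have a node $v$ with $w_v=1$ and $x_v\le2\sigma_i$, such that $\partial P/\partial x_v\le-1$ unless $x_v<-4\sigma_i$. All other nodes at height $i$ have weight zero. Writing $\mathbf e_v$ for the coordinate vector of $x_v$, we get
$$\nabla_{y^{(i)}}\hat f=\frac{\partial P}{\partial x_v}\mathbf e_v+2\nu y^{(i)},\qquad\nu=1-\eta'\big(\|y^{(i)}\|^2/\sigma_i^2\big)\in[0,1].$$
There are three cases.

- If $x_v<-4\sigma_i$, then $\nu=1$, and the $\mathbf e_v$ component is at most $-8\sigma_i$.
- If $x_v\ge-4\sigma_i$ and $\nu x_v\le0$, then that component is at most $-1$.
- Otherwise $0<x_v\le2\sigma_i$ and $\|y^{(i)}\|>3\sigma_i$. The component orthogonal to $y^{(i)}$ then has norm at least $\sqrt5/3$.

Thus $\|\nabla\hat f\|\ge\frac12$.

*The chain property.* Suppose $|x_v|<\frac12$ for all $v\ge t$, and let $v>t$. The functions $\psi_v$, $\tilde\psi(x_v/\sigma_{\operatorname{ht}(v)})$ and $\varphi_i(x_v)$, $i\ge1$, all vanish. The only other occurrence of $x_v$ in the sums over $u$ in (6) is $w_u\varphi_0(x_v)$, where $u$ is the leaf with $e(u)=v$. This leaf lies in the right subtree of node $v-1\ge t$, so $w_u=0$. We may therefore replace all $x_v$, $v>t$, by zero in these sums. The terms with $\eta$ do not depend on $\iota$.

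*Derivative bounds.* For a unit vector $z$, put
$$A_i=\sum_{j\ge\max(i,1)}2^{-(j-i)/2}\|z^{(j)}\|.$$
Young's convolution inequality gives $\sum_iA_i^2\le C$.

Expand $\partial_z^qw_u$ by the Leibniz rule, and fix the heights on which the derivatives fall. Sum the absolute values over $u$ at height $i$, working upward through the tree. The two factors belonging to a node at height $j$ contribute $1$ in total if they are not differentiated. They contribute at most $C(\|z^{(j)}\|/\sigma_j)^l$ if differentiated $l$ times. Summing over the choices of heights gives
$$\sum_{\operatorname{ht}(u)=i}|\partial_z^qw_u|\le C(A_i/\sigma_i)^q,\qquad q\le3.$$
Applying the Leibniz rule to (6) now yields
$$|\partial_z^q\hat f_i|\le C\sigma_i^{2-q}(A_i^q+\sigma_i^{-1}).$$
By polarization, $\|D^q\hat f_i\|\le C\sigma_i^{2-q}$. The case $q=2$ also gives $\sum_i|\partial_z^2\hat f_i|\le C$.

*Cutoff and scaling.* Multiply each $\hat f_i$ by $\chi(\|y\|/(M_0\sigma_k))$, where $M_0\ge1$. The chain property and derivative bounds persist, since the new terms in the second derivative are $\mathcal O(\sigma_i/\sigma_k)$. Where $\|y\|\ge M_0\sigma_k$, the total gradient has norm at least $(2M_0-C)\sigma_k$. This is at least $\frac12$ for a large absolute $M_0$.

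Finally, set $\ell_0=r/(2M_0\sigma_k)$ and $f_i(y)=\ell_0^2\hat f_i(y/\ell_0)$, using the cut-off functions. $\square$

### B.2 Placing the chain in a gradient norm

**Lemma 3** (Local perturbation). *Let $E_0(\tau,y)=\tau(\alpha+\gamma\tau^2+\kappa\|y\|^2)$, with $\alpha,\kappa>0$ and $\gamma\ne0$, and let $r_0>0$. There are $r_1\in(0,r_0]$ and $c,C>0$, depending only on these four numbers, with the following property. For each $T$ there is $\delta>0$, independent of $N$, and a smooth $\delta$-chain $S(\tau,y)$ such that:*

*(i) $S$ is supported in the ball of radius $r_1/2$, and $\|D^qS\|\le C$ for $0\le q\le3$;*

*(ii) $\|\nabla H_{E_0+S}\|\ge c/\sqrt T$ at every point of the ball of radius $r_1$ with $|x_T|<\delta$.*

*Proof.* Take $f_i$ from Lemma 2. For $M\ge1$, set
$$\rho_i(\tau)=\tau\chi\Big(\frac\tau{M\ell_i}\Big),\qquad S=\kappa\sum_i\rho_i(\tau)f_i(y),\qquad r_1=6Mr,\qquad\delta=\ell_0/2.$$
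The support and chain properties follow from Lemma 2.

We have $|\rho_i|\le|\tau|$ and $|\rho_i'|\le C$. For $q=2,3$, we have $|\rho_i^{(q)}|\le C(M\ell_i)^{1-q}$. These higher derivatives vanish unless $M\ell_i\le|\tau|\le2M\ell_i$, which holds for at most three indices. Hence $\partial_\tau^3S$ and $\partial_\tau^2\partial_zS$ are bounded, for any unit $y$-direction $z$. Also
$$|\partial_\tau\partial_z^2S|\le C\sum_i|\partial_z^2f_i|\le C,\qquad|\partial_z^3S|\le C\sum_{i:\,2M\ell_i\ge|\tau|}\frac{|\tau|}{\ell_i}\le CM.$$
Lower derivatives are bounded because the support is bounded. This proves (i) once $M$ and $r$ are fixed.

Let $E=E_0+S$. On the ball of radius $r_1\le1$, the following hold with constants independent of $M$ and $r$:
$$|E_\tau-\alpha|\le Cr_1^2,\qquad|E_{\tau\tau}-6\gamma\tau|\le C|\tau|/M^2,$$
$$\|\nabla_yE\|\le Cr_1|\tau|,\qquad\|\nabla_y^2E\|\le C|\tau|,\qquad\|\nabla_yE_\tau\|\le Cr_1,$$
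$$\|\nabla_yE_\tau-\kappa\nabla f\|\le C\sum_{i:\,M\ell_i\le|\tau|}\ell_i\le C|\tau|.$$
Choose $M$ large and then $r$ small. We obtain
$$|\partial_\tau H_E|=|E_\tau E_{\tau\tau}+\langle\nabla_yE,\nabla_yE_\tau\rangle|\ge\alpha|\gamma||\tau|,$$
$$\|\nabla_yH_E\|=\|E_\tau\nabla_yE_\tau+\nabla_y^2E\,\nabla_yE\|\ge\tfrac12\alpha\kappa\|\nabla f\|-C|\tau|.$$
Together these give $\|\nabla H_E\|\ge c\|\nabla f\|$. Now apply Lemma 2(ii). $\square$

We next specify functions $U,Z$ and a number $g$ for each of the two instances. Lemma 6 in Appendix C turns them into a trajectory and a critic with

$$W=U+\tfrac12\|Z\|^2+\text{const},\quad b=-\nabla W-g\mathbf e_1,\quad K=I+2\mathbf v\mathbf v^\top+(DZ)^\top DZ, \tag{8}$$

where $\mathbf v=\nabla U+g\mathbf e_1$.

### B.3 The reversible instance

For a block $u=(\tau,y)\in\mathbb R^{1+TN}$, write $s=\|u\|^2$. Take $S$ from Lemma 3 with $\alpha=\gamma=\kappa=1$ and $r_0=\frac12$. For a large absolute constant $A$, define
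$$G(u)=\tau(1+s)\chi(s/4)+S(u),\qquad\Xi(u)=A\tau\xi(s)\chi(s/4),\qquad\Psi(u)=\psi(s-1),$$
$$U_0(u_1,\dots,u_T)=\sum_{j=1}^T\big[\Psi(u_{j-1})G(u_j)+\Xi(u_j)\big],\qquad\Psi(u_0):=1.$$
Each summand involves at most two consecutive blocks. Hence $|U_0|\le C_1T$ for some $C_1\ge1$, $\|\nabla U_0\|\le C\sqrt T$, and $\|D^2U_0\|,\|D^3U_0\|\le C$.

Let $\theta$ consist of $TN$ blocks $\theta_{j,l}$. A second secret $\pi\in[N]^T$ selects $u_j=\theta_{j,\pi(j)}/h$, where $h=(C_1T)^{-1/3}$. Set
$$U(\theta)=\chi(\|\theta\|/R)\,h^3U_0(u_1,\dots,u_T),\qquad Z(\theta)=\sqrt\lambda\,\theta,\qquad g=0,$$
with $R\ge1$ and $0<\lambda\le1$. Then $|U|\le1$, and the first three derivatives of $U$ are bounded by absolute constants. By Lemma 6, the instance is admissible and reversible.

**Lemma 4** (Reversible gradient bound). *One can choose $\lambda$ and $R$, depending only on $T$, so that $\|\nabla J(\theta)\|\ge cT^{-3/2}$ in each of two cases:*

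*(i) $\|\theta\|\ge R$;*

*(ii) $\|u_T\|<1$, and $|x_T|<\delta$ in every block $u_j$.*

*Proof.* Consider $E=\tau\nu(s)$, where $\nu$ is nonnegative, nondecreasing and convex. Then
$$2H_E=\nu^2+4\tau^2\nu\nu'+4\tau^2s\nu'^2.$$
Each term is nondecreasing along rays from the origin, so
$$\langle u,\nabla H_E\rangle\ge2s\nu\nu'. \tag{9}$$

In case (ii), let $j$ be the first index with $s_j=\|u_j\|^2\le3$. Locally $\Psi(u_{j-1})=1$, so
$$\nabla_{u_j}H_{U_0}=\nabla^2_{u_j}U_0\,\nabla_{u_j}U_0+\nabla\Psi(u_j)\,\langle\nabla G(u_{j+1}),\nabla_{u_{j+1}}U_0\rangle. \tag{10}$$
The last term is absent if $j=T$. We claim that (10) has norm at least $c/\sqrt T$.

- If $2\le s_j\le3$, then (10) equals $A^2\nabla H_{\tau\xi(s)}(u_j)+\mathcal O(A)$. By (9), its norm is at least $1$ when $A$ is large.
- If $r_1^2\le s_j\le2$, then $\Psi$, $S$ and their derivatives vanish at $u_j$. Applying (9) with $\nu=1+s+A\xi$ gives norm at least $2r_1$.
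- If $s_j\le r_1^2$, then (10) equals $\nabla H_{E_0+S}(u_j)$, and Lemma 3 applies.

It follows that, when $\|\theta\|<R$, block $(j,\pi(j))$ of $\nabla H_U$ has norm at least $ch^3/\sqrt T\ge cT^{-3/2}$. The same block of $\theta$ has norm at most $\sqrt3$.

Now put $X=\|\nabla U\|^2$ and $Y=\langle\theta,\nabla U\rangle$. By (8) and the Sherman–Morrison formula,
$$J=\frac{\lambda^2\|\theta\|^2}{2(1+\lambda)}+\frac{X+2\lambda Y-2\lambda^2Y^2/(1+\lambda)}{2(1+\lambda+2X)}.$$
The functions $X$ and $\nabla X$ are bounded by absolute constants. Moreover, with $t=\|\theta\|/R$,
$$Y=h^3\Big[\chi(t)\sum_j\langle u_j,\nabla_{u_j}U_0\rangle+t\chi'(t)U_0\Big].$$
Since $\nabla_{u_j}U_0=0$ for $s_j\ge8$, both $Y$ and $\nabla Y$ are bounded in terms of $T$ alone. Therefore, uniformly in $\theta$, $R$ and $N$,
$$\nabla J=\frac{\lambda^2}{1+\lambda}\theta+\frac{\nabla H_U}{(1+4H_U)^2}+\mathcal O_T(\lambda).$$
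For small $\lambda$, block $(j,\pi(j))$ gives the claim in case (ii) when $\|\theta\|<R$. Then choose $R$ so large that $\|\nabla J\|\ge1$ whenever $\|\theta\|\ge R$. $\square$

### B.4 The irreversible instance

Here $\theta=h(\tau,y)\in\mathbb R^{1+TN}$ and $s=\|y\|^2$. Fix a smooth function $\phi$ whose derivative is even, $2$-periodic and of mean $2$. Require that $\phi''>0$ on $(0,1)$, that $\phi'=1+3\tau^2$ near $0$, and that $\phi'=3-3(\tau-1)^2$ near $1$. Fix a smooth $1$-periodic $\varpi$ with $\varpi(\tau)=\tau$ near $0$.

Choose $r_0\le\frac14$ so that these local formulas hold within distance $r_0$, and so that $16r_0\max\psi'\le1$. For a small absolute $\kappa>0$, put
$$E_*=\phi(\tau)+\kappa\varpi(\tau)\eta(s)+\xi(s).$$
Near $(j,0)$, for $j\in\mathbb Z$, this is a constant plus $E_0(\tau-j,y)$. Here $(\alpha,\gamma)=(1,1)$ for even $j$ and $(3,-1)$ for odd $j$.

Let $S_j$ be the corresponding perturbation from Lemma 3, with the same secret $\iota$ for all $j$. Call the ball of radius $r_1$ about $(j,0)$ an *inner ball*. Let $\delta$ be the smaller of the two thresholds. Define
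$$E(\theta)=h^3\Big[E_*(\tau,y)+\sum_jS_j(\tau-j,y)\Big],\qquad g=2h^2=c_0a,$$
$$U=E-g\theta_1-h^3\xi(s),\qquad Z=\sqrt{1+2h^3\xi(s)},$$
where $c_0\le\frac14$ is a small absolute constant.

Since $\phi(\tau)-2\tau$ is periodic, $\|D^qU\|\le Ch^{3-q}$ for $0\le q\le3$. In particular $|U|\le1$. Next, $Z\ge1$ and $Z\ge ch^{3/2}(1+\|y\|)$. The first three $\theta$-derivatives of $Z^2/2$ are bounded by $2h^2\|y\|$, $Ch$ and $C$. Hence
$$\|\nabla Z\|\le C\sqrt h,\qquad\|\nabla^2Z\|\le Ch/Z,\qquad\|D^3Z\|\le C. \tag{11}$$
By Lemma 6, the instance is admissible with irreversibility $a$, and $b=-\nabla E$.

**Lemma 5** (Irreversible gradient bound). *If $\|y\|>1$ or $|x_T|<\delta$, then $\|\nabla J(\theta)\|\ge ca^{3/2}/\sqrt T$.*

*Proof.* In an inner ball, $Z$ is constant. So (8) gives $K=I+2\nabla E\nabla E^\top$ and $J=H_E/(1+4H_E)$. Lemma 3 and scaling give $\|\nabla J\|\ge ch^3/\sqrt T$.

Outside the inner balls, all $S_j$ vanish. In the coordinates $(\tau,y)$,
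$$2H_{E_*}=(\phi'+\kappa\varpi'\eta)^2+4s(\kappa\varpi\eta'+\xi')^2.$$
We locate its critical points.

- If $\operatorname{dist}(\tau,\mathbb Z)\le r_0$ and $s\le2$, then
$$\partial_s(2H_{E_*})=2\kappa(\phi'+\kappa s)+4(\kappa\varpi+\xi')^2+8s(\kappa\varpi+\xi')\psi'\ge2\kappa-16\kappa r_0\max\psi'\ge\kappa.$$
- If $s\ge2$, then $\partial_s(2H_{E_*})=4+\mathcal O(\kappa)$. It equals $4$ for $s\ge16$.
- If $\operatorname{dist}(\tau,\mathbb Z)\ge r_0$ and $s\le2$, then $\partial_\tau H_{E_*}=\phi'\phi''+\mathcal O(\kappa)$.
- If $y=0$, then $\partial_\tau H_{E_*}=\phi'\phi''$, which vanishes only at integers.

Thus, for small $\kappa$, the only critical points are $(j,0)$. The norm $\|\nabla H_{E_*}\|$ is a continuous function of $(\tau,\|y\|)$. It is periodic in $\tau$ and does not depend on the dimension. By compactness it is bounded below outside the inner balls when $s\le16$.

Return to the coordinates $\theta$. At each point outside the inner balls there is a unit vector $z$ with
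$$\partial_zH_E\ge ch^3(1+\|y\|).$$
For $s\ge16$ we take $z=(0,y/\|y\|)$, and then $\partial_z\mathbf v=0$. Using (8) and (11), we have in all cases
$$\|K-I\|\le Ch,\qquad\|\partial_zK\|\le\frac C{1+\|y\|},\qquad\|b\|\le Ch^2(1+\|y\|),\qquad\|Db\|\le Ch.$$
Formula (3) now gives $|\partial_zJ-\partial_zH_E|\le Ch^4(1+\|y\|)$. For small $c_0$, it follows that $\partial_zJ\ge ch^3$. $\square$

### B.5 Counting queries

We treat both instances together. Draw all entries of $\iota$ and $\pi$ independently and uniformly. Let $\varsigma_v$ be $(\iota(v),\pi(v))$ in the reversible case and $\iota(v)$ in the irreversible case.

Say that $\theta$ *touches* $\varsigma_v$ in the following circumstances.

- *Reversible case:* $\|\theta\|\le2R$, and either $\|\theta_{v,\pi(v)}\|\ge h$, or coordinate $(v,\iota(v))$ of some block of $\theta$ has absolute value at least $h\delta$.
- *Irreversible case:* $\|y\|\le1$ and $|x_v|\ge\delta$.

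A fixed $\theta$ touches $\varsigma_v$ with probability at most $B_0/N$. Here $B_0=4R^2h^{-2}(1+\delta^{-2})$ in the first case and $B_0=\delta^{-2}$ in the second. Since $B_0$ does not depend on $N$, we can take $N\ge100T^2B_0$.

For each $t$ there is a function $U^{[t]}$, determined by $\varsigma_1,\dots,\varsigma_t$, that equals $U$ near every point touching none of $\varsigma_t,\dots,\varsigma_T$. To obtain it, truncate each perturbation using the chain property. In the reversible case, also delete the summands of $U_0$ with $j>t$. These vanish when $\|u_v\|<1$ for all $v\ge t$. In the regions $\|\theta\|>2R$ and $\|y\|>1$, respectively, the cutoffs remove all secret terms from both functions.

We give the algorithm $Z$, $g$ and the trajectory, and we answer each pass with the germ of $U$. By Lemma 6, this determines the germ of the critic.

Consider an algorithm with queries $\theta_1,\dots,\theta_{T-1}$ and output $\theta_T$, and fix its random seed. In an auxiliary run, answer query $t$ using $U^{[t]}$. In this run, $\theta_t$ depends only on $\varsigma_1,\dots,\varsigma_{t-1}$. By a union bound, the probability that some $\theta_t$ touches some $\varsigma_v$ with $v\ge t$ is at most $T^2B_0/N\le0.01$.

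Outside that event, the auxiliary run and the true run coincide by induction, and the output does not touch $\varsigma_T$. Lemmas 4 and 5 then give
$$\|\nabla J(\theta_T)\|\ge cT^{-3/2}\qquad\text{and}\qquad\|\nabla J(\theta_T)\|\ge ca^{3/2}T^{-1/2},$$
respectively. By averaging, some fixed choice of secrets makes the relevant bound hold with probability at least $0.99$ over the seed.

Finally, take the largest $T=2^k-1$ for which that bound exceeds $\epsilon$. Such a $T$ exists under the hypotheses of the theorems. It is $\Omega(\epsilon^{-2/3})$ in the first case and $\Omega(a^3\epsilon^{-2})$ in the second. This proves Theorems 3 and 4. $\square$

## C Supporting lemma

The circles in the following construction adjust the Gram matrix without changing the potential. Using rotations to add a prescribed term to a metric is an idea of Nash [17].

**Lemma 6** (Realization by a critic). *Let $0\le g\le\zeta/4$. Let $U:\mathbb R^p\to[-1,1]$ and $Z:\mathbb R^p\to\mathbb R^{p'}$ be smooth. There are a trajectory with zero rewards and a critic satisfying (8). The trajectory depends only on $p$, $p'$ and whether $g=0$, and it is reversible if $g=0$. The germ of the critic at a point is determined by $g$, $\zeta$ and the germs of $U$ and $Z$.*

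*Suppose also that the first three derivatives of $U$ and $Z$, and the second and third derivatives of $\|Z\|^2$, are bounded by an absolute constant. Suppose that $\|Z\|$ is minimized at $0$. Then, for a sufficiently large absolute $L_0$, the instance is admissible with any irreversibility bound $a\in[g,1]$.*

*Proof.* Choose $\vartheta$ with $\vartheta'(w)=\sqrt{1-1/(4+2w)}$ on a neighborhood of $[-1,1]$. Let $\mathbf B=\operatorname{diag}(\sqrt{1-2g^2-g/\zeta},1,\dots,1)$. Let $\Gamma(\theta)$ concatenate the four vectors
$$\big(\sqrt{4+2U},\ \cos\vartheta(U),\ \sin\vartheta(U)\big),\qquad\big(\cos(U+2g\theta_1),\ \sin(U+2g\theta_1)\big),$$
$$2^{-p/2}\big(\cos\langle\sigma,\mathbf B\theta\rangle,\ \sin\langle\sigma,\mathbf B\theta\rangle\big)_{\sigma\in\{\pm1\}^p},\qquad Z.$$
Then $\frac12\|\Gamma\|^2=U+\frac12\|Z\|^2+\text{const}$. The first two vectors contribute
$$\nabla U\nabla U^\top+(\nabla U+2g\mathbf e_1)(\nabla U+2g\mathbf e_1)^\top=2\mathbf v\mathbf v^\top+2g^2\mathbf e_1\mathbf e_1^\top$$
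to $(D\Gamma)^\top D\Gamma$. The third contributes $\mathbf B^2$, and the fourth contributes $(DZ)^\top DZ$.

Let $\mathcal X$ be the vertex set of a regular simplex in the target space of $\Gamma$. Center and scale it so that a uniform vertex has mean zero and identity covariance. The states are pairs $(o,x)\in\mathbb Z_4\times\mathcal X$. The directed graph with all edges $(o,x)\to(o+1,x')$ is balanced and strongly connected. Take an Eulerian circuit as the trajectory, and set
$$V_\theta(o,x)=\langle x,\Gamma(\theta)\rangle+\sqrt{2g/\zeta}\,\cos(\theta_1-o\cdot90^\circ).$$
Under $\hat{\mathbb E}$, the variables $o,x,x'$ are independent and uniform. Therefore
$$\hat{\mathbb E}V^2=\|\Gamma\|^2+g/\zeta,\qquad\hat{\mathbb E}[VV']=0,\qquad\hat{\mathbb E}[V'\nabla V]=-(g/\zeta)\mathbf e_1,$$
$$K=(D\Gamma)^\top D\Gamma+(g/\zeta)\mathbf e_1\mathbf e_1^\top.$$
These identities give (8). If $g=0$, omit the coordinate $o$ and use an Eulerian circuit of the complete directed graph with loops on $\mathcal X$. This trajectory is reversible.

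Under the additional hypotheses, (8) gives Assumption 1(a) and (b) with $\mu=1$ and an absolute $L$. It also gives $W(0)-\inf W\le2$, $\|b+\nabla W\|=g$ and $J(0)\le C$.

Finally, for unit $z$ and $q=1,2,3$, we have $\hat{\mathbb E}[(\partial_z^qV)^2]\le\|\partial_z^q\Gamma\|^2+1$. The third part of $\Gamma$ contributes $\mathbb E_\sigma\langle\sigma,\mathbf Bz\rangle^{2q}\le15$. The other parts are bounded by the chain rule. $\square$
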